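\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xs}{x^\star}

\title{Efficient Recovery in Unions of Subspaces\\ with Overlaps or Small Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery, from Gaussian measurements, of a signal that lies in the sum of $k$ out of $M$ known subspaces of dimension at most $B$. Rao, Recht and Nowak stated a measurement bound for atomic norm minimization that ignores overlaps and multiplies $kB$ by a squared condition number. We show that overlaps can make this program fail completely, and that it cannot avoid the condition number. We then give an efficient decoder for each difficulty. For subspaces with arbitrary overlaps and linear dependencies, $O(\sigma^{-2}k\log(2B)(B+\log(eM/k)))$ measurements give exact and stable recovery of all such signals at once. Here $\sigma$ measures only the nonzero angles within small subfamilies. When small subfamilies are linearly independent with condition number $\kappa$, a fixed signal is recovered from $(1+\epsilon)kB+\mathrm{poly}(\kappa/\epsilon)\,k\log(eM/k)$ measurements. The term $kB$ is thus free of the condition number, and its coefficient is optimal.
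\end{abstract}

\section{Introduction}
Many high dimensional signals are assembled from a few pieces, each taken from a known subspace. The pieces may be genetic pathways, branches of a wavelet tree, or frequency bands. One hopes to recover such a signal from about as many measurements as it has degrees of freedom. Two features of the subspaces stand in the way:
\begin{enumerate}
\item They may overlap, or be linearly dependent in other ways, so that a signal has many representations.
\item They may meet at small angles, so that the pieces of a signal nearly cancel.
\end{enumerate}

Rao, Recht and Nowak \cite{RRN} treated both features with one convex program, atomic norm minimization. Let $K$ collect orthonormal bases of $M$ subspaces of $\R^p$, each of dimension at most $B$, and let $K^\star$ collect the bases of the $k$ active ones. Their main theorem (Theorem 3.1 there) states that
\begin{equation}\label{eq:rrn}
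2\,\frac{\sigma_p^2(K^\star)}{\sigma_p^2(K)}\Big(\sqrt{2\log(M-k)}+\sqrt B\Big)^2k+2\kappa^2(K)\,kB
\end{equation}
Gaussian measurements suffice, where $\sigma_p$ is the $p$th singular value and $\kappa$ the condition number. For overlapping subspaces this statement is false (Proposition \ref{prop:overlap}). For independent subspaces the program does need order $\kappa^2(K)kB$ measurements in the worst case (Proposition \ref{prop:angle}). Progress on either front therefore needs a different decoder.

\subsection{Prior Work}
Order $k(B+\log(eM/k))$ random measurements determine the signal stably, whatever the subspaces \cite{BD}, but the general decoder searches through all $\binom Mk$ supports. Faster methods assume an exact or approximate projection onto the model \cite{BCDH,DNW,HIS}, and no efficient projection is known for general families. Linear dependencies in a dictionary are studied in \cite{GE} for exhaustive search, and in \cite{MBKW} for $\ell_1$ synthesis, where the sampling rate depends on the signal. The choice of a best convex regularizer is considered in \cite{TGV}.

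Greedy methods tolerate dependencies, but the number of pieces they use grows with the logarithm of the desired precision. This is so for sparse approximation \cite{Nat} and for overlapping groups of coordinates \cite{JRD}. For one-dimensional subspaces with a bounded restricted condition number, which excludes short dependencies, the logarithm was removed in \cite{AS}. The resulting sparsity is conditionally optimal \cite{LMW}.

For independent subspaces, restricted eigenvalue arguments give order $\sigma_p^{-2}(K)\,k(B+\log M)$ measurements for the group lasso; see \cite{NRWY}. For mutually orthogonal subspaces, message passing with James--Stein shrinkage approaches $kB$ measurements as $B$ grows \cite{DJM}. We know of no earlier efficient decoder that approaches $kB$ for general non-orthogonal subspaces and arbitrary signals. Nor do we know of an efficient exact decoder for general overlapping subspaces whose bound depends on their arrangement only through angles.

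\subsection{Our contributions}
\begin{enumerate}
\item For an arbitrary family of subspaces, Theorem \ref{thm:main} gives exact recovery from
\[
C\sigma^{-2}\,k\log(2B)\,\big(B+\log(eM/k)\big)
\]
measurements. One may take for $\sigma$ the least \emph{nonzero} singular value of small subfamilies, so overlaps and exact dependencies do not enter. One matrix serves all signals, and noise is amplified by at most $6$.
\item When small subfamilies are independent, Theorem \ref{thm:lead} replaces the term $2\kappa^2(K)kB$ in \eqref{eq:rrn} by $(1+\epsilon)kB$. The conditioning then affects only a term that does not grow with $B$.
\item We show that atomic norm minimization achieves neither bound.
\end{enumerate}
The results have limits. The first bound carries a factor $\log(2B)$ that we have not removed, and the second does not allow overlaps. The absolute constants are large. Both decoders are iterative, and \emph{efficient} means that they use polynomially many matrix factorizations and second-order cone programs, which we treat as solved exactly.

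Section \ref{sec:model} sets up the model. Sections \ref{sec:main} and \ref{sec:lead} prove the two theorems. Section \ref{sec:approx} treats approximately sparse signals, and Section \ref{sec:conc} lists open questions. The lemmas are proved in the appendices.

\section{The Union of Subspaces Model}\label{sec:model}
\subsection{Notations}
The subspaces are $V_1,\dots,V_M\subset\R^p$, of dimension at most $B$, with orthonormal bases $K_1,\dots,K_M$. For $S\subset[M]$ put $K_S=[K_i]_{i\in S}$ and $V_S=\sum_{i\in S}V_i$. Let $P_S$ be the orthogonal projector onto $V_S$, and let $P_S^\perp=I-P_S$. We write $K=K_{[M]}$. A coefficient vector $\beta$ has blocks $\beta_i$, so that $K\beta=\sum_iK_i\beta_i$.

The signal is $\xs\in V_J$, where $J$ is unknown and $|J|\le k\le M$. The $n\times p$ matrix $\Phi$ has independent $N(0,1/n)$ entries. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C$ denotes absolute constants that may change from line to line. The program of \cite{RRN}, which follows the framework of \cite{CRPW}, is
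\begin{equation}\label{eq:atomic}
\min\|x\|_\A\ \text{ subject to }\ \Phi x=\Phi\xs,\qquad
\|x\|_\A=\min\Big\{\sum_i\|\beta_i\|:K\beta=x\Big\}.
\end{equation}

\subsection{Separation of Overlapping Subspaces}
Given $k$ and $\sigma\in(0,1]$, put
\begin{equation}\label{eq:param}
q=9+\lceil2\log_2B\rceil,\qquad \varepsilon=\frac{\sigma^2}{288k},\qquad
s=\Big\lceil\frac{32q}{\varepsilon}\Big\rceil\le C\sigma^{-2}k\log(2B).
\end{equation}

\begin{definition}
A set $J$ with $|J|\le k$ is \emph{$\sigma$-separated} if, for every $S$ with $|S|\le s$,
\[
\|K_J^Tv\|\ge\sigma\|v\|\qquad\text{for all }v\in V_{S\cup J}\cap V_S^\perp .
\]
\end{definition}

For such $v$ we have $\|K_J^Tv\|=\|K_{S\cup J}^Tv\|$. It is therefore enough that the nonzero singular values of each $K_{S\cup J}$ be at least $\sigma$. In particular, every family has some $\sigma>0$ for which all $J$ are separated. Here are four examples, each valid for all $J$.
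\begin{enumerate}
\item If $K$ is invertible, we may take $\sigma=\sigma_p(K)\ge1/\kappa(K)$.
\item For arbitrarily overlapping groups of coordinates, $\sigma=1$.
\item Let the $V_i$ be spanned by overlapping groups of columns of a dictionary, in which the columns of any $s+k$ groups are independent with condition number at most $\kappa$. Splitting coefficients disjointly among groups writes any $v\in V_{S\cup J}$ as $\sum v_i$, with $v_i\in V_i$ and $\sum\|v_i\|^2\le\kappa^2\|v\|^2$. By Cauchy--Schwarz, $\sigma=1/\kappa$ works.
\item Split $\R^p$ into orthogonal planes, and mark three lines at mutual angles $\pi/3$ in each. If every $V_i$ is spanned by marked lines, then $\sigma^2=1/2$ works. In general such a family does not consist of coordinate groups in any basis.
\end{enumerate}

Even the second example defeats the program \eqref{eq:atomic}.

\begin{proposition}\label{prop:overlap}
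Let the subspaces be the $\binom p2$ coordinate planes, and let $\xs=e_1$. For every $n<p$, almost surely $\xs$ does not solve \eqref{eq:atomic}.
\end{proposition}
\begin{proof}
Almost surely $\ker\Phi$ contains a vector $h$ with $h_1<0$. Divide the first coordinate of $e_1+th$ among the planes $\{1,j\}$ in proportion to $|h_j|$. This gives
\[
\|e_1+th\|_\A^2\le(1+th_1)^2+t^2\Big(\sum_{j>1}|h_j|\Big)^2,
\]
which is less than $1=\|e_1\|_\A^2$ for small $t>0$.
\end{proof}

Here $k=1$, $B=2$ and $KK^T=(p-1)I$, so \eqref{eq:rrn} tends to $4$ as $p\to\infty$. The failure does not come from an ambiguous support. The signal $e_1+\delta e_2$ lies in only one plane, and by continuity its failure probability tends to $1$ as $\delta\to0$.

\subsection{Gaussian Widths and Other Tools}
Let $g$ be a standard Gaussian vector. The Gaussian width of a set $\Omega$ is $\omega(\Omega)=\E\sup_{v\in\Omega}\langle g,v\rangle$. Besides Gaussian concentration for Lipschitz functions, we use the following facts.

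\begin{proposition}\label{prop:tools}
Let $G$ be a matrix with $m$ rows and independent $N(0,1)$ entries, and let $t>0$.
\begin{enumerate}
\item[(i)] \cite{DS} If $G$ has $d\le m$ columns, its singular values are within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.
\item[(ii)] \cite{Gor,Tro} If $\Omega$ is a subset of the unit sphere, then $\inf_{v\in\Omega}\|Gv\|\ge\sqrt{m-1}-\omega(\Omega)-t$ with probability at least $1-e^{-t^2/2}$.
\item[(iii)] \cite{LM} If $L$ has at most $d$ rows, then $\big|\|Lg\|^2-\|L\|_F^2\big|\le2\|L\|^2(\sqrt{dt}+t)$ with probability at least $1-2e^{-t}$.
\item[(iv)] \cite{LT} If $X,Y\succeq0$ and $q\ge1$, then $\tr\big[(X^{1/2}YX^{1/2})^q\big]\le\tr(X^qY^q)$.
\end{enumerate}
\end{proposition}

\section{Exact Recovery for Arbitrary Unions of Subspaces}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $V_1,\dots,V_M$ be any subspaces of dimension at most $B$, let $\sigma\in(0,1]$, and let
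\[
n\ge C\sigma^{-2}\,k\log(2B)\,\big(B+\log(eM/k)\big).
\]
There is an efficient deterministic decoder for which the following holds with probability at least $1-2e^{-n/64}$. For every $\sigma$-separated $J$, every $\xs\in V_J$ and every $\theta\in\R^n$, its output on $y=\Phi\xs+\theta$ satisfies
\[
\|\hat x-\xs\|\le6\|\theta\|.
\]
In particular, recovery is exact when $\theta=0$.
\end{theorem}

The proof rests on one lemma. It finds a small subfamily such that any vector orthogonal to it is, on average, almost orthogonal to the whole family.

\begin{lemma}\label{lem:net}
Let $\Pi_1,\dots,\Pi_M$ be orthogonal projectors of rank at most $B$. Let $w$ be a probability vector, let $\varepsilon\in(0,1]$, and let $q$ be as in \eqref{eq:param}. One can find, efficiently and deterministically, a set $S$ with $|S|\le\lceil32q/\varepsilon\rceil$ such that
\[
\sum_iw_i\|\Pi_iv\|^2\le\varepsilon\|v\|^2\qquad\text{whenever }\Pi_jv=0\text{ for all }j\in S.
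\]
\end{lemma}
The proof is in Appendix \ref{app:net}. For coordinate projectors the lemma is the greedy rounding of a fractional cover \cite{Lov}. For $B=1$ it is a column selection result of the kind in \cite{BDM}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Intuition}: A greedy method keeps every subspace it has chosen, so its support grows as the error falls. We instead keep weights on the subspaces, and choose a new support of size $s$ in each round. A large residual must correlate with the active subspaces, while Lemma \ref{lem:net} keeps its average correlation small. The active weights then grow faster than the total weight, which cannot go on for long. This reweighting scheme comes from Clarkson \cite{Cla} and Br\"onnimann and Goodrich \cite{BG}.

\emph{The decoder.} Take $\varepsilon$ and $s$ from \eqref{eq:param}, and let $\Pi_i$ be the orthogonal projector onto $\Phi V_i$. Start with $w_i=1$ for all $i$. Repeat the following $N=\lceil3\varepsilon^{-1}\log M\rceil+1$ times.
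\begin{enumerate}
\item Obtain $S$ from Lemma \ref{lem:net}, applied to the normalized weights.
\item Let $x_S$ minimize $\|y-\Phi x\|$ over $V_S$, and put $r=y-\Phi x_S$. Stop if $r=0$.
\item Put $c_i=\|\Pi_ir\|^2/\|r\|^2\in[0,1]$, and multiply each $w_i$ by $1+c_i$.
\end{enumerate}
Return the iterate $x_S$ with the smallest residual.

\emph{The random event.} We need only that
\begin{equation}\label{eq:rip}
\tfrac12\|v\|\le\|\Phi v\|\le2\|v\|\qquad\text{for all }v\in V_U,\ |U|\le s+k.
\end{equation}
We may assume $n\ge64(s+k)(B+\log(eM/k))$. By Proposition \ref{prop:tools}(i) with $t=\sqrt n/4$, a given $U$ violates \eqref{eq:rip} with probability at most $2e^{-n/32}$. There are at most $(eM/k)^{s+k}\le e^{n/64}$ maximal sets $U$. So \eqref{eq:rip} holds with the stated probability, and we assume it from now on.

\emph{One round.} Suppose that $\|r\|>2\|\theta\|$, and put $h=\xs-x_S\in V_{S\cup J}$. Since $\Phi h=r-\theta$,
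\[
\langle r,\Phi h\rangle\ge\tfrac12\|r\|^2\qquad\text{and}\qquad\|h\|\le2\|\Phi h\|\le3\|r\|.
\]
Let $P$ be the projector onto $W=V_{S\cup J}\cap V_S^\perp$. By separation, the adjoint of the map $\beta\mapsto PK_J\beta\in W$ is bounded below by $\sigma$. Hence there is a $\beta$ with $PK_J\beta=Ph$ and $\|\beta\|\le\|h\|/\sigma$. Then $h-K_J\beta\in V_S$. As $r$ is orthogonal to $\Phi V_S$,
\[
\tfrac12\|r\|^2\le\langle r,\Phi K_J\beta\rangle
=\sum_{i\in J}\langle\Pi_ir,\Phi K_i\beta_i\rangle
\le2\|\beta\|\Big(\sum_{i\in J}\|\Pi_ir\|^2\Big)^{1/2}
\le\frac{6\|r\|^2}{\sigma}\Big(\sum_{i\in J}c_i\Big)^{1/2}.
\]
This gives the first inequality below. The second is Lemma \ref{lem:net} with $v=r$.
\begin{equation}\label{eq:gap}
\sum_{i\in J}c_i\ge\frac{\sigma^2}{144}=2k\varepsilon,\qquad\sum_iw_ic_i\le\varepsilon\sum_iw_i.
\end{equation}

\emph{All rounds.} Suppose that all $N$ rounds have $\|r\|>2\|\theta\|$. By \eqref{eq:gap}, the final total weight is at most $Me^{\varepsilon N}$. Since $1+c\ge2^c$ on $[0,1]$, we also have $\prod_{i\in J}w_i\ge4^{k\varepsilon N}$, so some weight is at least $4^{\varepsilon N}$. Thus $\varepsilon N(\log4-1)\le\log M$, which contradicts the choice of $N$.

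The returned iterate therefore has residual at most $2\|\theta\|$. Hence $\|\Phi(\hat x-\xs)\|\le3\|\theta\|$, and \eqref{eq:rip} completes the proof.
\end{proof}

\subsection{Remarks}
\begin{enumerate}
\item Separation is required only of the active set. Inactive subspaces may be arbitrarily close to one another. For the family of Proposition \ref{prop:overlap}, the theorem uses $O(\log p)$ measurements where \eqref{eq:atomic} needs $p$.
\item The proof applies to any matrix satisfying \eqref{eq:rip}. The decoder does not need the noise level, and the number of rounds does not depend on the signal.
\item The decoder places a noiseless signal in the span of $O(\sigma^{-2}k\log(2B))$ subspaces. With $\Phi=I$, coordinate groups and the all-ones signal, this task is set cover. So the factor $\log B$ in the size of the output cannot be avoided unless P${}={}$NP \cite{Tre}. This does not show that it is needed in the number of measurements.
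\end{enumerate}

\section{Removing the Condition Number from the Leading Term}\label{sec:lead}
We now exclude overlaps and aim for the best coefficient of $kB$. We assume one of the following, with known parameters.
\begin{enumerate}
\item[(a)] \emph{Independent subspaces.} $K$ has full column rank, with least singular value at least $\sigma$. Put $\rho=1/\sigma$ and $R=0$.
\item[(b)] \emph{Locally independent subspaces.} With $R=\lceil6\kappa^2\log(12\kappa)\rceil$, every $K_U$ with $|U|\le(R+2)k$ has full column rank and singular values in $[\sigma,\kappa\sigma]$. Put $\rho=\kappa^3\sqrt{\log(3\kappa)}$.
\end{enumerate}
Case (b) allows highly redundant families. In both cases $\rho\ge1$. In case (b) we also have $1/\sigma\le\kappa$, because each $K_i$ is orthonormal.

\begin{theorem}\label{thm:lead}
Assume (a) or (b). Let $\ell\ge\log(eM/k)$, and put $\Delta=\rho\,k\,(B+\ell)^{3/4}\ell^{1/4}$. If
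\[
n\ge\big(\sqrt{kB}+C\sqrt\Delta\big)^2,
\]
then an efficient decoder recovers any fixed $\xs\in V_J$, $|J|\le k$, exactly from $\Phi\xs$, with probability at least $1-2e^{-k\ell}$. In particular, for every $\epsilon\in(0,1]$ it suffices that
\begin{equation}\label{eq:lead}
n\ge(1+\epsilon)\,kB+C\epsilon^{-7}\rho^4\,k\ell .
\end{equation}
\end{theorem}

Enlarge $J$ so that $|J|=k$, and write $\xs=K\alpha$ with $\alpha$ supported on $J$. For a set $T$ of $k$ indices, let
\[
\mu(T)=\Big(\sum_{i\in J\setminus T}\|\alpha_i\|^2\Big)^{1/2}
\]
be the size of the coefficients that $T$ misses. Rescale $\Phi$ to have $N(0,1)$ entries. Split it into $\Phi_1$, with $n_1=\lceil(\sqrt{kB}+6\sqrt\Delta)^2\rceil$ rows, and $\Phi_2$, with the remaining $m$ rows. By choosing $C$ we can make $m/\Delta$ exceed any given constant.

The first matrix is used to fit a signal. Let
\[
\D=\Big\{K\beta:\ \|\beta\|\le1,\ \sum_i\|\beta_i\|\le\sqrt k\Big\}.
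\]
Find the least $\lambda\ge0$ such that some $x\in V_T+\lambda\D$ satisfies $\Phi_1x=\Phi_1\xs$, and let $x_T$ be the shortest such $x$. These are second-order cone programs. Leaving a guessed support unpenalized is a known device; see \cite{VL,CMS}.

\begin{lemma}\label{lem:fit}
With probability at least $1-e^{-k\ell}$, every $T$ with $|T|=k$ satisfies
\[
\|\xs-x_T\|^2\le\frac{4k(B+\ell)}{\Delta}\,\mu(T)^2 .
\]
\end{lemma}

The second matrix is used to estimate squared norms. Put $r=\xs-x_T$. The vector $\Phi_2r$ is observable, and so are
\[
z=x_T+\frac1m\Phi_2^T\Phi_2r,\qquad\tau=\frac{\|\Phi_2r\|}{m},\qquad
Q_T(L)=\|Lz\|^2-\tau^2\|L\|_F^2,
\]
for any matrix $L$ with $p$ columns. Note that $Q_T$ is additive when matrices are stacked. The vector $z$ is a debiased estimate, as in \cite{JM}. That squared norms can be estimated from far fewer samples than vectors is known from \cite{Dic,KV}.

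\begin{lemma}\label{lem:quad}
Fix $\Phi_1$, $T$, a matrix $L$ with at most $d$ rows, and $1\le t\le m$. With probability at least $1-10e^{-t}$,
\[
\big|Q_T(L)-\|L\xs\|^2\big|\le\tfrac12\|L\xs\|^2+C\|L\|^2\,\|\xs-x_T\|^2\,\frac{\sqrt{dt}+t}{m}.
\]
\end{lemma}
The two lemmas are proved in Appendices \ref{app:fit} and \ref{app:quad}.

\begin{proof}[Proof of Theorem \ref{thm:lead}]
\emph{Intuition}: Estimating one block costs $B$ measurements, but testing whether it is present costs only about $\sqrt B$. We arrange that all ill-conditioned operations occur inside tests. Only $k$ blocks are ever left free in a fit.

\emph{The decoder.} Start from any $T$ with $|T|=k$. Repeat the following $\lceil k\log_2(2k)\rceil$ times, and then return $x_T$.
\begin{enumerate}
\item \emph{Fit.} Compute $x_T$, which determines $Q_T$.
\item \emph{Screen.} In case (a), take $S=[M]$. In case (b), start from $S=T$ and enlarge it $R$ times. Each time, add a set $U$ of $k$ indices $i\in[M]$ with the largest values of $Q_T(K_i^TP_S^\perp)$.
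\item \emph{Prune.} For $i\in S$, let $L_i$ be the $i$th block of rows of the pseudoinverse $K_S^+$. For $i\notin S$, let $L_i=0$. Replace $T$ by a set $T'$ of $k$ indices with the largest values of $Q_T(L_i)$.
\end{enumerate}

\emph{The random event.} Condition on a $\Phi_1$ for which Lemma \ref{lem:fit} holds. Apply Lemma \ref{lem:quad} with $d=kB$ and $t=(R+7)k\ell$. This is allowed, since $t\le C\rho k\ell\le C\Delta\le m$. We apply it to every $T$, and to all matrices $K_U^TP_S^\perp$ and $(L_i)_{i\in U}$ with $|U|\le k$. Here $S=[M]$ in case (a), and $S$ ranges over the unions of $R+1$ sets of size $k$ in case (b).

There are at most $e^{k\ell}$ sets of size at most $k$, so there are at most $2e^{(R+3)k\ell}$ choices. The total failure probability is at most $20e^{-4k\ell}\le e^{-k\ell}$. Outside this event, all of these choices satisfy
\begin{equation}\label{eq:oracle}
\big|Q_T(L)-\|L\xs\|^2\big|\le\tfrac12\|L\xs\|^2+\|L\|^2\eta,\qquad
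\eta=C\,\frac{R+1}{\rho^2}\,\frac\Delta m\,\mu(T)^2 .
\end{equation}
To obtain $\eta$ we used Lemma \ref{lem:fit}, the bound $\sqrt{kBt}+t\le C(R+1)k\sqrt{(B+\ell)\ell}$, and the identity $k^2(B+\ell)^{3/2}\ell^{1/2}=\Delta^2/\rho^2$.

\emph{Screening.} Put $u=P_S^\perp\xs$. In case (a), $u=0$. In case (b), $u\in V_{S\cup J}\cap V_S^\perp$, so $\|K_J^Tu\|\ge\sigma\|u\|$. The chosen set $U$ scores at least as high as $J$. By \eqref{eq:oracle},
\[
\tfrac32\|K_U^Tu\|^2+\kappa^2\sigma^2\eta\ge\tfrac12\sigma^2\|u\|^2-\kappa^2\sigma^2\eta .
\]
Adding $U$ lowers $\|u\|^2$ by at least $\|P_Uu\|^2\ge\|K_U^Tu\|^2/(\kappa\sigma)^2$. The new value is therefore at most $(1-\frac1{3\kappa^2})\|u\|^2+\frac43\eta$. At the start, $\|u\|\le\kappa\sigma\mu(T)$. After $R$ steps,
\begin{equation}\label{eq:screen}
\|u\|\le e^{-R/(6\kappa^2)}\kappa\sigma\mu(T)+2\kappa\sqrt\eta\le\frac{\sigma\mu(T)}{12}+2\kappa\sqrt\eta .
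\end{equation}

\emph{Pruning.} Let $\beta_i=L_i\xs$. Then $K(\alpha-\beta)=u$, and $\alpha-\beta$ is supported on $S\cup J$. Hence $\|\alpha-\beta\|\le\|u\|/\sigma$. The set $T'\setminus J$ scores at least as high as $J\setminus T'$, and $\|K_S^+\|\le1/\sigma$. So \eqref{eq:oracle} gives
\[
\tfrac12\|\beta_{J\setminus T'}\|^2\le\tfrac32\|\beta_{T'\setminus J}\|^2+\frac{2\eta}{\sigma^2}
\le\tfrac32\|\alpha-\beta\|^2+\frac{2\eta}{\sigma^2}.
\]
It follows that
\[
\mu(T')\le\|\alpha-\beta\|+\|\beta_{J\setminus T'}\|\le\frac{3\|u\|+2\sqrt\eta}{\sigma}.
\]
In case (a) the right side is $2\rho\sqrt\eta$. In case (b) it is at most $\mu(T)/4+8\kappa^2\sqrt\eta$ by \eqref{eq:screen}, and $\kappa^2\sqrt{R+1}\le C\rho$. In both cases,
\[
\mu(T')\le\Big(\frac14+C\sqrt{\Delta/m}\Big)\mu(T)\le\frac12\,\mu(T).
\]

\emph{Termination.} Every positive value of $\mu$ lies in one of the $k$ intervals $[\|\alpha_i\|,\sqrt k\|\alpha_i\|]$, $i\in J$. A sequence that halves at each step has at most $1+\frac12\log_2k$ positive terms in each interval. So $\mu(T)=0$ after the last round, and $x_T=\xs$ by Lemma \ref{lem:fit}.

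Finally, $(\sqrt{kB}+C\sqrt\Delta)^2\le(1+\epsilon/2)kB+C\Delta/\epsilon$. By Young's inequality, the last term is at most $\frac\epsilon2k(B+\ell)+C\epsilon^{-7}\rho^4k\ell$. This proves \eqref{eq:lead}.
\end{proof}

\subsection{Remark: Comparison with atomic norm minimization}
When $B/(\rho^4\ell)\to\infty$, Theorem \ref{thm:lead} uses $(1+o(1))kB$ measurements. This is optimal: if $\dim V_J=kB$, a decoder needs $kB$ measurements even when it is told $J$. In case (a), the first bound of the theorem also never exceeds a constant times the group lasso bound $\sigma^{-2}k(B+\ell)$. The next result shows that the gain cannot come from a sharper analysis of \eqref{eq:atomic}.

\begin{proposition}\label{prop:angle}
Let $k$ be even, $B\ge1$ and $\sigma\in(0,1]$. There are $M=k+\lceil k/\sigma^2\rceil$ independent subspaces of dimension $B$, with $\sigma_p(K)=\sigma$ and $\|K\|\le\sqrt2$, and a signal in the sum of $k$ of them, such that \eqref{eq:atomic} fails with probability at least $5/6$ whenever $1\le n\le kB/(8\sigma^2)$.
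\end{proposition}
\begin{proof}
Let $p=MB$, and let $E_1,\dots,E_M$ be the consecutive blocks of $B$ columns of the identity. Choose $\phi\in(0,\pi/4]$ with $\sqrt2\sin\phi=\sigma$. For $j\le k/2$, let $K_{2j-1}$ and $K_{2j}$ be $\cos\phi\,E_{2j-1}\pm\sin\phi\,E_{2j}$. For $i>k$, let $K_i=E_i$. The singular values of $K$ are $\sigma$, $1$ and $\sqrt2\cos\phi$. The signal $\xs=\sum_{j\le k/2}(K_{2j-1}-K_{2j})e_1$ has $\|\xs\|_\A=k$ and $\|\xs\|^2=k\sigma^2$.

Give $\Phi$ unit variance entries, and put $M'=M-k\ge k/\sigma^2$. The matrix $G=\Phi[E_{k+1}\cdots E_M]$ is standard Gaussian and independent of $\Phi\xs$. Also $n+1\le M'B/4$. The coefficients $\beta=G^+\Phi\xs$ give a feasible point of \eqref{eq:atomic}. By the inverse Wishart formula $\E(GG^T)^{-1}=I/(M'B-n-1)$,
\[
\E\Big(\sum_i\|\beta_i\|\Big)^2\le M'\,\E\|\beta\|^2=\frac{M'nk\sigma^2}{M'B-n-1}\le\frac{k^2}{6}.
\]
By Markov's inequality, this point has atomic norm less than $k$ with probability at least $5/6$.
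\end{proof}

\section{Approximately Sparse Signals}\label{sec:approx}
Theorem \ref{thm:main} allows arbitrary noise, so it also covers signals that are only close to the model. The constants in the error do not depend on the subspaces.

\begin{corollary}
Let $n$ be as in Theorem \ref{thm:main}, and fix $f\in\R^p$. Let $\delta$ be the least distance from $f$ to a subspace $V_J$ with $J$ $\sigma$-separated. With probability at least $1-3e^{-n/64}$, for every $\theta$, the decoder applied to $\Phi f+\theta$ returns $\hat x$ with
\[
\|\hat x-f\|\le13\delta+6\|\theta\|.
\]
\end{corollary}
\begin{proof}
Write $f=\xs+h$, with $\xs$ in a nearest such $V_J$ and $\|h\|=\delta$. By Gaussian concentration, $\|\Phi h\|\le2\delta$ with probability at least $1-e^{-n/2}$. Apply Theorem \ref{thm:main} with noise $\Phi h+\theta$, and use the triangle inequality.
\end{proof}

\section{Conclusions and Discussion}\label{sec:conc}
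The aim of \cite{RRN} was a bound that depends on the orientation of the subspaces and not on their overlaps. Theorem \ref{thm:main} provides one for every family, using reweighted subspace selection in place of the atomic norm. Theorem \ref{thm:lead} shows that, without overlaps, even the orientation has no effect on the leading term for large subspaces.

We leave three questions open. Can the factor $\log(2B)$ be removed from Theorem \ref{thm:main}? For which overlapping families can an efficient decoder reach $(1+o(1))kB$ measurements? And is the exponent $3/4$ in $\Delta$ the best possible for efficient decoders?

\section{Appendices}
\subsection{Proof of Lemma \ref{lem:net}}\label{app:net}
We use the barrier method of Batson, Spielman and Srivastava \cite{BSS}, with a power potential as in \cite{ALO,LS}. The point is that a power of order $\log(2B)$ suffices, whatever the ambient dimension.

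\emph{Two trace inequalities.} Let $X\succ0$, $Z=X^{-1}$ and $Y\succeq0$. Put $F=Z^{1/2}YZ^{1/2}$, so that $(X\pm Y)^{-1}=Z^{1/2}(I\pm F)^{-1}Z^{1/2}$. We have $(1+f)^{-q}\le1-qf/2$ on $[0,1/q]$, by convexity. We also have $(1-f)^{-q}\le1+2qf$ on $[0,1/(2q)]$, by Bernoulli's inequality. Proposition \ref{prop:tools}(iv) now gives
\begin{align}
\tr(X+Y)^{-q}&\le\tr Z^q-\tfrac q2\tr(Z^{q+1}Y)&&\text{if }Y\preceq X/q,\label{eq:up}\\
\tr(X-Y)^{-q}&\le\tr Z^q+2q\tr(Z^{q+1}Y)&&\text{if }Y\preceq X/(2q).\label{eq:down}
\end{align}

\emph{The invariant.} Put
\[
\Gamma=\sum_iw_i\Pi_i,\qquad
Y_i=\varepsilon(\Gamma+\varepsilon I)^{-1/2}\Pi_i(\Gamma+\varepsilon I)^{-1/2},\qquad
\bar Y=\sum_iw_iY_i.
\]
Then $0\preceq Y_i\preceq I$, each $Y_i$ has rank at most $B$, and $\bar Y\preceq\varepsilon I$. Let $s=\lceil32q/\varepsilon\rceil$. We choose indices $i_j$ and numbers $a_j>0$ so that, for $0\le t\le s$,
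\begin{equation}\label{eq:inv}
X_t=I+\sum_{j\le t}a_jY_{i_j}-\frac{t}{16q}\bar Y\succ0,\qquad\tr X_t^{-q}\le\tr I.
\end{equation}
This holds for $t=0$. Suppose that it holds for some $t<s$. Write $X=X_t$ and $Z=X^{-1}$, and let $H$ be the positive part of $Z^q-I$.

The matrix $X$ has at most $tB$ eigenvalues above $1$. So the negative part of $Z^q-I$ has trace at most $tB$, and \eqref{eq:inv} gives $\tr H\le tB$. Define
\[
b_i=\big(1+\tr(Y_iH)\big)^{1/q}.
\]
If $u=Y_i^{1/2}v$ with $\|v\|=1$, then $\|u\|\le1$, and Jensen's inequality gives
\[
(u^TZu)^q\le u^TZ^qu\le1+u^THu\le b_i^q.
\]
Thus $\|Y_i^{1/2}ZY_i^{1/2}\|\le b_i$, which means that $Y_i\preceq b_iX$. By concavity and the choice of $q$,
\[
\sum_iw_ib_i\le(1+\varepsilon tB)^{1/q}\le(1+32qB)^{1/q}\le2.
\]
In particular, $\bar Y\preceq2X$.

\emph{The step.} Put $D=\tr(Z^{q+1}\bar Y)$. Choose $i$ to maximize $\tr(Z^{q+1}Y_i)/b_i$. By averaging, the maximum is at least $D/2$. From \eqref{eq:up} and \eqref{eq:down},
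\[
\tr\Big(X+\frac{Y_i}{qb_i}\Big)^{-q}\le\tr Z^q-\frac D4,\qquad
\tr\Big(X-\frac{\bar Y}{8q}\Big)^{-q}\le\tr Z^q+\frac D4.
\]
Let $X_{t+1}$ be the average of these two positive definite matrices. It has the form \eqref{eq:inv}, with $i_{t+1}=i$ and $a_{t+1}=1/(2qb_i)$. The map $X\mapsto\tr X^{-q}$ is convex, so the invariant is preserved.

\emph{The conclusion.} Let $S=\{i_1,\dots,i_s\}$, and suppose that $\Pi_jv=0$ for all $j\in S$. With $u=(\Gamma+\varepsilon I)^{1/2}v$,
\[
0\le u^TX_su=v^T\Gamma v+\varepsilon\|v\|^2-\frac{s\varepsilon}{16q}\,v^T\Gamma v\le\varepsilon\|v\|^2-v^T\Gamma v.
\]
This is the claim.\qed

\subsection{Proof of Lemma \ref{lem:fit}}\label{app:fit}
Put $a_i=\|K_i^Tg\|$ and $a=\sqrt B+\sqrt{2\log(M/k)}$. By Gaussian concentration, $\Pr(a_i>a+t)\le(k/M)e^{-t^2/2}$. Hence $\E(a_i-a)_+^2\le2k/M$. For $\beta$ as in the definition of $\D$,
\[
\langle g,K\beta\rangle\le\sum_ia_i\|\beta_i\|\le a\sqrt k+\Big(\sum_i(a_i-a)_+^2\Big)^{1/2}.
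\]
Therefore $\omega(\D)\le\sqrt k(a+\sqrt2)\le3\sqrt{k(B+\ell)}$.

Let $\Lambda=\sqrt{\Delta/(k(B+\ell))}$, and let $\Omega_T$ be the set of unit vectors in $V_T+\Lambda\D$. If $v\in\Omega_T$ and $v\in V_T+\Lambda c$ with $c\in\D$, then
\[
\langle g,v\rangle=\langle P_Tg,v\rangle+\Lambda\langle P_T^\perp g,c\rangle.
\]
By Jensen's inequality, conditionally on $P_T^\perp g$, we have $\E\sup_{c\in\D}\langle P_T^\perp g,c\rangle\le\omega(\D)$. Hence $\omega(\Omega_T)\le\sqrt{kB}+3\sqrt\Delta$.

Apply Proposition \ref{prop:tools}(ii) with $t=2\sqrt{k\ell}\le2\sqrt\Delta$, noting that $\sqrt{n_1-1}>\sqrt{kB}+5\sqrt\Delta$. By a union bound, $\ker\Phi_1$ misses every $\Omega_T$ with probability at least $1-e^{-k\ell}$.

Now $\xs\in V_T+\mu(T)\D$, so the optimal $\lambda$ is at most $\mu(T)$. Since $\D$ is convex and symmetric, $r=\xs-x_T$ lies in $\ker\Phi_1\cap(V_T+2\mu(T)\D)$. If $\|r\|>2\mu(T)/\Lambda$, then $r/\|r\|\in\Omega_T$, which is impossible.\qed

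\subsection{Proof of Lemma \ref{lem:quad}}\label{app:quad}
We may assume $\|L\|=1$ and $r\ne0$. Put $v=r/\|r\|$, $a=\Phi_2v$ and $\nu=\|r\|/\sqrt m$. The matrix $\Phi_2(I-vv^T)$ is independent of $a$. After enlarging the probability space, we can therefore write
\[
\Phi_2^Ta=\|a\|^2v+\|a\|(I-vv^T)g,
\]
with $g$ standard Gaussian and independent of $a$. Since $\tau=\|r\|\|a\|/m$,
\[
z=\xs+\tau g+\zeta v,\qquad\zeta=\|r\|\Big(\frac{\|a\|^2}{m}-1\Big)-\tau\langle g,v\rangle.
\]
By Proposition \ref{prop:tools}(iii) and the Gaussian tail bound, the following five inequalities hold together with probability at least $1-10e^{-t}$:
\begin{gather*}
\big|\|a\|^2-m\big|\le4\sqrt{mt},\qquad\big|\|Lg\|^2-\|L\|_F^2\big|\le2(\sqrt{dt}+t),\\
|\langle g,v\rangle|\le\sqrt{2t},\qquad|\langle Lg,Lv\rangle|\le\sqrt{2t},\qquad|\langle Lg,L\xs\rangle|\le\sqrt{2t}\,\|L\xs\|.
\end{gather*}
They give $\tau\le\sqrt5\,\nu$ and $|\zeta|\le8\nu\sqrt t$. Expanding the square,
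\begin{align*}
Q_T(L)-\|L\xs\|^2={}&2\tau\langle Lg,L\xs\rangle+2\zeta\langle Lv,L\xs\rangle\\
&+2\tau\zeta\langle Lg,Lv\rangle+\zeta^2\|Lv\|^2+\tau^2\big(\|Lg\|^2-\|L\|_F^2\big).
\end{align*}
In absolute value, the first two terms total at most $23\nu\sqrt t\,\|L\xs\|\le\frac12\|L\xs\|^2+C\nu^2t$. The other three total at most $C\nu^2(\sqrt{dt}+t)$.\qed

\end{document}
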